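# Fast Bandit Algorithms for Matchings, Flows, and Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the time per round of an adversarial linear bandit need only depend on the number of constraints, up to logarithmic factors. On any polytope with $d$ nonnegative variables and $n$ equality constraints, our algorithm attains the near-minimax regret $\tilde O(\sqrt{ndT})$ in $\tilde O(n^3)$ amortized time per round. For network flows and bipartite perfect matchings, the time is $\tilde O(n)$. For rankings of $m$ out of $K$ items, it is $\tilde O(m)$, which is essentially the time needed to write the ranking down.

## 1 Introduction

Sato and Ito (2025) showed that a round of EXP3 (Auer et al., 2002) can be executed in constant expected time. Their method samples from an alias table that is rebuilt only occasionally.

Running time is a more serious obstacle when an arm is a matching, a ranking, or a route. Such arms are the vertices of a polytope
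$$P=\{x\in\mathbb R^d : x\ge 0,\ Ax=b\},\qquad A\in\mathbb R^{n\times d},$$
and EXP3 covers the single constraint $\sum_e x_e=1$. Exponential weights attain regret $\tilde O(\sqrt{ndT})$ on $P$, but they enumerate up to $d^n$ vertices (Bubeck et al., 2012). The polynomial-time method of Hazan et al. (2014) has regret $\tilde O(d\sqrt T)$.

Special cases admit better algorithms. For permutations of $m$ items, Cesa-Bianchi and Lugosi (2012) rely on approximating permanents, and Combes et al. (2015) report $\tilde O(m^5)$ time per round. Polynomial-time algorithms with near-optimal regret are also known for paths (Maiti et al., 2025) and for subsets of fixed size (Bacchiocchi et al., 2026). All of these methods process every coordinate in every round. They have two expensive steps: sampling a vertex with a prescribed mean, and estimating the loss vector from one observed number.

We show that neither step has to look at all the coordinates.

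First, we give an alias method for polytopes. It draws two independent sets of $\tilde O(n)$ coordinates and uses each set to repair the constraint violation of the other. This preserves the mean. The same draw also yields a loss estimator, without the covariance matrix of the arms.

Next, we construct a regularizer that matches the variance of this estimator and has to be updated only once every $d$ rounds. This gives regret $\tilde O(\sqrt{ndT})$. The time bounds include preprocessing and hold for all $T\ge nd$, that is, whenever the regret bound is nontrivial.

Finally, we treat rankings, where most constraints can be ignored in any given round. We obtain $\tilde O(m)$ time under both bandit and semi-bandit feedback.

Table 1 lists the results. Under bandit feedback, the regret is optimal up to logarithmic factors. After normalization of the losses, Cohen, Hazan, and Koren (2017) prove a lower bound of $\tilde\Omega(\sqrt{ndT})$ for a product of $n$ simplices, which is a flow polytope. They also prove $\tilde\Omega(m\sqrt{KT})$ for rankings with $K\ge 2m$.

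**Table 1.** Time and regret. Our times are expected and amortized. The loss of an arm lies in $[0,1]$, except in the last two rows, where each position has a loss in $[0,1]$.

| Arms | Algorithm | Time per round | Regret |
|---|---|---|---|
| Vertices of $P$ | Bubeck et al. (2012) | at least the number of vertices | $\tilde O(\sqrt{ndT})$ |
| | Hazan et al. (2014) | $\mathrm{poly}(d,T)$ | $\tilde O(d\sqrt T)$ |
| | **Theorem 4.2** | $\tilde O(n^3)$ | $\tilde O(\sqrt{ndT})$ |
| Flows, bipartite perfect matchings | **Theorem 4.2** | $\tilde O(n)$ | $\tilde O(\sqrt{ndT})$ |
| Permutations | Combes et al. (2015) | $\tilde O(m^5)$ | $\tilde O(m^{3/2}\sqrt T)$ |
| | **Theorem 4.2** | $\tilde O(m)$ | $\tilde O(m^{3/2}\sqrt T)$ |
| Rankings | **Theorem 5.2** | $\tilde O(m)$ | $\tilde O(m\sqrt{KT})$ |
| Rankings, semi-bandit | Kale et al. (2010) | at least $mK$ | $O(m\sqrt{KT\ln K})$ |
| | **Theorem 5.3** | $\tilde O(m)$ | $2m\sqrt{KT\ln(eK)}+O(1)$ |

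## 2 Background: Adversarial Bandits on Polytopes

### 2.1 Problem Setting

Let $A$ have rank $n$ and columns $A_1,\dots,A_d$, with $d\ge2$. We assume that $P\subseteq[0,U]^d$ for some $U\ge2$, and that a point $x^\circ\in P$ with all entries at least $1/U$ is given. Our bounds depend on $U$ only through $\ln U$. The arms are the vertices of $P$.

Each round $t=1,\dots,T$ has three steps.

1. The adversary uses the past to choose $\ell_t\in\mathbb R^d$ such that $\langle \ell_t,a\rangle\in[0,1]$ for every arm $a$.
2. The player chooses an arm $a_t$, using fresh randomness.
3. The player incurs and observes only $r_t=\langle\ell_t,a_t\rangle$.

The horizon is known, and performance is measured by the pseudo-regret
$$\bar R_T=\max_a\ \mathbb E\sum_{t=1}^T\langle \ell_t,a_t-a\rangle .$$

We call $P$ a *network polytope* if $A$ is the incidence matrix of a directed multigraph with one row removed per connected component. Examples include paths in acyclic graphs, transportation plans, and perfect matchings in bipartite graphs. For paths and matchings, one can delete the edges that belong to no arm and let $x^\circ$ be the average of one arm through each edge. This gives $U=d$.

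### 2.2 Computational Model

We use the real-number RAM model of Sato and Ito (2025), in which arithmetic, exponentials, logarithms, and random numbers have unit cost. An arm is output as the list of its nonzero entries.

**Notation.** Put
$$Q=dTU,\qquad L=\ln Q,\qquad k=CL,\qquad \beta=\frac1{2d},$$
where $C$ is a large absolute constant. The notation $\tilde O$ hides powers of $L$. A quantity is *negligible* if it can be made smaller than any fixed power of $1/Q$ by increasing $C$ and the accuracy of the iterative subroutines. Products, quotients, and powers of vectors are entrywise. We write $|\cdot|$ for the Euclidean norm, $\langle g,h\rangle_w=\sum_e w_eg_eh_e$, and $\|h\|_w^2=\langle h,h\rangle_w$.

For a network, $S=\sum_e\omega_eA_eA_e^\top$ is a grounded graph Laplacian. Suppose that it is invertible and has $s$ nonzero weights, all between $Q^{-O(1)}$ and $Q^{O(1)}$. Each of the following then takes $\tilde O(s)$ time and fails with negligible probability:

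- solving a linear system in $S$ to negligible error (Spielman and Teng, 2014);
- approximating $A_e^\top S^{-1}A_e$ within a factor $1.1$ for all $s$ edges (Spielman and Srivastava, 2011).

## 3 An Alias Method for Polytopes

An alias table (Walker, 1977) samples a vertex of the simplex with a given mean in $O(1)$ time, after linear preprocessing. We need the analogous tool for $P$.

For matchings, dependent rounding (Gandhi et al., 2006) and degree-preserving sparsification (Chu et al., 2018) read the whole graph for each sample. Goel et al. (2010) find a perfect matching in the support of a doubly stochastic matrix in $\tilde O(n)$ time, but they do not prescribe its marginals.

### 3.1 Background: Lewis Weights

For $c\in\mathbb R^d_{>0}$, the $\ell_1$ *Lewis weights* $\tau=\tau(c)$ are the unique positive solution of
$$\tau_e=c_e\sqrt{A_e^\top S^{-1}A_e},\qquad S=S(c)=\sum_e\frac{c_e^2}{\tau_e}A_eA_e^\top. \tag{1}$$
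We refer to Cohen and Peng (2015) for existence, uniqueness, and the following algorithm. Start from the all-ones vector and iterate the right-hand side of (1). The first iterate is within a factor $\mathrm{poly}(d)$ of $\tau$, and each later iteration at least halves the largest logarithmic error.

Thus $O(L)$ iterations give negligible relative error. An iteration takes $O(dn^2)$ time in general. For a network it takes $\tilde O(dn)$ time, since $n$ Laplacian solves give $S^{-1}$. Using the approximate quadratic forms of Section 2.2 instead, we obtain the weights of a network within a factor $1.2$ in $\tilde O(d)$ time.

The vectors $v_e=(c_e/\tau_e)S^{-1/2}A_e$ have unit length and satisfy $\sum_e\tau_ev_ev_e^\top=I$. Hence $\tau_e\le1$ and $\sum_e\tau_e=n$. Moreover, for every $\phi\neq0$,
$$\tau_e\ \ge\ \frac{c_e|\langle A_e,\phi\rangle|}{\sum_f c_f|\langle A_f,\phi\rangle|}. \tag{2}$$
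To see this, put $\psi=S^{1/2}\phi$. The numerator is at most $\tau_e|\psi|$, and the denominator is at least $\sum_f\tau_f\langle v_f,\psi\rangle^2/|\psi|=|\psi|$.

We call $w$ *admissible at $x$* if there is a vector $c$ with
$$x/2\le c\le2x,\qquad \tau(c)+\beta\le w\le2(\tau(c)+\beta).$$
Such weights satisfy $\beta\le w_e\le3$ and $\sum_ew_e\le2n+1$.

**Lemma 3.1.** *Let $w$ be admissible at $x$. Put $S_w=\sum_e(x_e^2/w_e)A_eA_e^\top$ and $u_e=(x_e/w_e)S_w^{-1/2}A_e$. Then*
$$\sum_ew_eu_eu_e^\top=I,\qquad |u_e|\le12. \tag{3}$$

*Proof.* The identity is immediate. The columns with $\tau_e<\beta$ contribute at most $d\beta I=I/2$ to $\sum_e\tau_ev_ev_e^\top$. All other columns satisfy $x_e^2/w_e\ge c_e^2/(16\tau_e)$. Therefore $S_w\succeq S/32$, and (1) gives $|u_e|\le2\sqrt{32}<12$. ∎

### 3.2 Proposed Method: Two Samples That Repair Each Other

A sparse unbiased sample of $x$ violates the constraints, and projecting it back generally introduces bias. We instead repair the violation on an independent sample. The repair is then a linear function of an independent vector of mean zero. This is the principle of cross-fitting in statistics (Chernozhukov et al., 2018).

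Given $x\in P$ and admissible weights $w$, build an alias table for $w$. One draw proceeds as follows.

1. **Sampling.** Draw independent $N_e,N'_e\sim\mathrm{Poisson}(kw_e)$. To generate either vector, draw its Poisson total and take that many samples from the table. Put
$$h=\frac{xN}{kw},\qquad h'=\frac{xN'}{kw}.$$
2. **Repair.** Define
$$\hat S=\sum_e\frac{x_eh_e}{w_e}A_eA_e^\top,\qquad (\Gamma q)_e=\frac{x_eh_e}{w_e}\langle A_e,\hat S^{-1}q\rangle,$$
and define $\Gamma'$ from $h'$ in the same way. Put
$$y=\tfrac12\big(h+\Gamma(b-Ah')+h'+\Gamma'(b-Ah)\big). \tag{4}$$
Since $A\Gamma=A\Gamma'=I$, we have $Ay=b$.
3. **Rounding.** Round $y$ to a random vertex $a$ with mean $y$. If a matrix was singular or $y\notin P$, use a fixed default arm instead.

The draw returns $a$ together with the *score*
$$\sigma=\frac{2(N-kw)}{x}.$$
The score is a fixed vector plus a sparse vector, and it is stored in that form.

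The rounding step is standard. Insert the support columns one at a time, maintaining a linearly independent set. When a dependence $z$ appears, let $s,s'>0$ be maximal such that $y+sz$ and $y-s'z$ are nonnegative. Move to these two points with probabilities $s'/(s+s')$ and $s/(s+s')$, respectively, and discard the columns whose entries vanish. The mean is preserved. The final support is linearly independent, so the result is a vertex.

An insertion takes $O(n^2)$ amortized time by updating a matrix factorization. For a network, the independent set is a forest and $z$ is a cycle, so dynamic trees reduce this to $O(\log n)$ (Sleator and Tarjan, 1983; Kang and Payor, 2015). The default arm is obtained once by rounding $x^\circ$.

### 3.3 Analysis

**Theorem 3.2.** *Let $x\in P$ have all entries at least $Q^{-6}$, and let $w$ be admissible at $x$. Up to negligible error,*
$$\mathbb E[a]=x,\qquad \mathbb E[\langle\sigma,z\rangle\,a]=z\quad\text{for all unit vectors } z\in\ker A. \tag{5}$$
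*A draw takes $\tilde O(n^3)$ expected time. For a network it takes $\tilde O(n)$ expected time, and admissible weights and their table can be prepared in $\tilde O(d)$ time.*

*Proof.* **Feasibility.** Let
$$Y=S_w^{-1/2}\hat SS_w^{-1/2}=\frac1k\sum_eN_eu_eu_e^\top.$$
By (3), $\mathbb EY=I$. We use the matrix Chernoff bound (Tropp, 2012): a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$ and with total mean $I$, has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8R)}$. Poisson variables are limits of Bernoulli sums, so the bound applies with $R=144/k$. Thus $Y\succeq I/2$ except with negligible probability.

Since $b=Ax$, substitution gives
$$(\Gamma(b-Ah'))_e=h_e\sum_f\langle Y^{-1}u_e,u_f\rangle\Big(w_f-\frac{N'_f}{k}\Big). \tag{6}$$
Condition on a value of $N$ for which $Y\succeq I/2$, so that $|Y^{-1}u_e|\le24$. The sum in (6) is a centered linear combination of independent Poisson variables. By (3), its coefficients are at most $288/k$ in absolute value, and its variance is at most $576/k$. By Bernstein's inequality, its absolute value exceeds $1/10$ with probability at most $2e^{-\Omega(k)}$.

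Take a union bound over $e$ and over the two samples. On an event $\mathcal E$ whose complement has negligible probability, we have $Y,Y'\succeq I/2$ and
$$0.45\,(h+h')\le y\le0.55\,(h+h'). \tag{7}$$
In particular, $y\in P$ on $\mathcal E$.

**Moments.** For the analysis, set $\Gamma=0$ whenever $Y\not\succeq I/2$, and do the same for $\Gamma'$. Let $y^*$ be the resulting value of (4), and put $\bar\Gamma=\mathbb E\Gamma'$. Independence and $\mathbb Eh'=x$ give
$$\mathbb E[y^*\mid N]=\tfrac12\big(h+x+\bar\Gamma(b-Ah)\big)=x+\tfrac12(I-\bar\Gamma A)(h-x).$$
We also have $\mathbb E\sigma=0$ and $\mathbb E[(h-x)\sigma^\top]=2I$. Therefore
$$\mathbb Ey^*=x,\qquad \mathbb E[y^*\sigma^\top]=I-\bar\Gamma A,$$
so (5) holds exactly with $y^*$ in place of $a$.

On $\mathcal E$, we have $\mathbb E[a\mid N,N']=y^*$. Everywhere, (6) gives
$$|y^*_e|\le(h_e+h'_e)\Big(1+288\sum_f\big(w_f+(N_f+N'_f)/k\big)\Big).$$
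Thus $a$, $y^*$, and $\sigma$ have fourth moments at most $(kQ)^{O(1)}$. By Hölder's inequality, the complement of $\mathcal E$ contributes a negligible amount to (5).

**Time.** The expected number of sampled columns is $O(kn)$. Repair and rounding involve only these columns, which gives the general bound.

For a network, the repair consists of two Laplacian solves on $\tilde O(n)$ edges. We restore $Ay=b$ exactly by routing the negligible residual along a spanning forest of the sampled edges. Every sampled edge has $y_e\ge0.15x_e/k$ by (7), so nonnegativity is preserved, and (5) changes negligibly.

Finally, if $\hat\tau$ approximates $\tau(x)$ within a factor $1.2$, then $1.2\hat\tau+\beta$ is admissible. ∎

The second identity in (5) provides the loss estimator.

**Corollary 3.3.** *Suppose that $\langle\ell,\cdot\rangle\in[0,1]$ on $P$, and put $r=\langle\ell,a\rangle$. For every $y\in P$, up to negligible error,*
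$$\mathbb E\langle r\sigma,\,y-x\rangle=\mathbb E\langle\ell,\,y-a\rangle.$$

*Proof.* Apply (5) in the direction $y-x$, and pair both identities with $\ell$. Both error vectors lie in $\ker A$, because $Aa=b$ and $\mathbb E\sigma=0$. The functional $\ell$ is $U$-Lipschitz on $\ker A$, since $x^\circ+z\in P$ whenever $z\in\ker A$ and $|z|\le1/U$. ∎

## 4 A Fast Algorithm for Bandit Feedback

### 4.1 A Regularizer That Matches the Sampler

The second moment of $r\sigma_e$ is at most $4kw_e/x_e^2$. Following Abernethy et al. (2008), we match the curvature of the regularizer to the exploration. We therefore need curvature about $w_e/x_e^2$ in coordinate $e$, while keeping the range at $\tilde O(n)$.

Put $p=10L$ and $\alpha=1-1/p$, and define
$$F(x)=-\tfrac12\ln\det S(x^\alpha)-\beta\sum_e\ln x_e,\qquad w(x)=\tau(x^\alpha)+\beta .$$
If $Q^{-6}\le x\le U$, then $x/2\le x^\alpha\le2x$, so $w(x)$ is admissible at $x$. On the simplex, the first term of $F$ is $-\ln\sum_ex_e^\alpha$, a multiple of the negative Rényi entropy.

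This function is a primal relative of the Lewis-weight barrier of Lee and Sidford (2019), which Gatmiry and Mhammedi (2023) used for online learning with full information. The differentiation of Lewis weights below follows Lee and Sidford, as does the joint use of a weighted norm and the maximum norm.

Let
$$M_{ef}=\tau_f\langle v_e,v_f\rangle^2,\qquad \bar M=(2I-M)^{-1}M=\sum_{j\ge1}2^{-j}M^j.$$
The matrix $M$ is stochastic and self-adjoint for $\langle\cdot,\cdot\rangle_\tau$. It is positive semidefinite by the Schur product theorem. The matrix $\bar M$ inherits these properties, and Jensen's inequality gives
$$\|\bar Mh\|_\infty\le\|Mh\|_\infty\le\|h\|_\tau. \tag{8}$$

Write $\gamma$ and $\theta$ for the differentials of $\ln c$ and $\ln\tau$. Differentiating (1) gives $\theta=\gamma-\frac12M(2\gamma-\theta)$. Since $I-M/2$ is invertible, the implicit function theorem shows that $\tau$ is smooth, with
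$$\theta=(I-\bar M)\gamma. \tag{9}$$
In particular, if every entry of $c$ changes by a factor of at most $2$, then every entry of $\tau$ changes by a factor of at most $4$.

The differential of $\frac12\ln\det S$ is $\frac12\sum_e\tau_e(2\gamma_e-\theta_e)$. This equals $\sum_e\tau_e\gamma_e$, because $\sum_e\tau_e$ is constant. Together with (9), this gives
$$\nabla F(x)=-\frac{\alpha\tau+\beta}{x},\qquad x\,\big[\nabla^2F(x)(xh)\big]=\big(\alpha(1-\alpha)\tau+\beta\big)h+\alpha^2\tau\,(\bar Mh), \tag{10}$$
where $\tau$ and $\bar M$ are evaluated at $x^\alpha$. Hence both terms of $F$ are convex, and
$$\frac1{2p}\|h\|_{w(x)}^2\le(xh)^\top\nabla^2F(x)(xh)\le\|h\|_{w(x)}^2. \tag{11}$$

Let $D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. The next lemma shows that a small mirror descent step is both stable and cheap.

**Lemma 4.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $x\in P$ satisfy $x\ge Q^{-5}$, and put $w=w(x)$. Suppose that $\xi=xg/w$ satisfies $\|\xi\|_\infty+\|\xi\|_w\le c_0/p^2$. Then*
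$$x^+=\arg\min_{y\in P}\ \langle g,y\rangle+D_F(y,x)$$
*satisfies, for every positive $y\in P$,*
$$D_F(y,x^+)-D_F(y,x)\le\langle g,y-x\rangle+9p\|\xi\|_w^2. \tag{12}$$
*The point $x^+$ can be computed to negligible error in $\tilde O(dn^2)$ time, or in $\tilde O(dn)$ time for a network.*

*Proof.* Write $y=x(1+z)$, where $z\in Z=\{z:A(xz)=0\}$, and let $J(z)$ be the objective. We take gradients and Hessians with respect to $\langle\cdot,\cdot\rangle_w$, so that $\nabla J(0)=\xi$.

On the box $\|z\|_\infty\le1/2$, we have $x/y\in[2/3,2]$ and $\tau(y^\alpha)/\tau(x^\alpha)\in[1/4,4]$. By (8), (10), and (11), the Hessian $H$ of $J$ has two properties there:

- It is self-adjoint, with spectrum in $[1/(18p),16]$.
- It equals $\Delta+R$, where $\Delta$ is diagonal with entries in $[1/(18p),16]$ and $\|Rh\|_\infty\le32\|h\|_w$.

Averages of such Hessians have the same properties.

Let $\Pi$ be the orthogonal projection onto $Z$. We have $((I-\Pi)h)_e=\langle u_e,\sum_fw_fh_fu_f\rangle$, so (3) gives $\|(I-\Pi)h\|_\infty\le12\|h\|_w$.

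Starting from $z_0=0$, iterate
$$\rho_i=\Pi\nabla J(z_i),\qquad z_{i+1}=z_i-\rho_i/16.$$
While the iterates remain in the box, an averaged Hessian $H=\Delta+R$ satisfies
$$\rho_{i+1}=\rho_i-\tfrac1{16}\Pi H\rho_i=\big(I-\tfrac1{16}\Delta\big)\rho_i-\tfrac1{16}R\rho_i+\tfrac1{16}(I-\Pi)H\rho_i.$$
With $\kappa=1/(288p)$, these two expressions yield
$$\|\rho_{i+1}\|_w\le(1-\kappa)\|\rho_i\|_w,\qquad \|\rho_{i+1}\|_\infty\le(1-\kappa)\|\rho_i\|_\infty+14\|\rho_i\|_w. \tag{13}$$
Since $\rho_0=\Pi\xi$, every partial sum obeys
$$\sum_i\|\rho_i\|_\infty\le\frac{\|\rho_0\|_\infty}{\kappa}+\frac{14\|\rho_0\|_w}{\kappa^2}=O(c_0).$$
For small $c_0$, induction shows that $\|z_i\|_\infty\le1/4$ for all $i$. The iterates converge to a stationary point $z^*$ of $J$ on $Z$, and convexity gives $x^+=x(1+z^*)$.

By (13), $O(pL)$ iterations suffice. Each requires one computation of Lewis weights and one linear solve in $S_w$. This proves the time bounds.

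Finally, stationarity gives
$$D_F(y,x^+)-D_F(y,x)=\langle g,y-x\rangle-\big(\langle g,x^+-x\rangle+D_F(x^+,x)\big).$$
The expression in parentheses is at least $\langle\xi,z^*\rangle_w+\|z^*\|_w^2/(36p)\ge-9p\|\xi\|_w^2$. ∎

**Precision.** Inexact weights and solves add negligible terms to (13). For a network, we restore the equality constraints along a spanning forest after each solve. The iteration therefore ends at a feasible point with a negligible residual $\rho$. That point is the *exact* update for the vector $g-w\rho/x$. Numerical error thus adds a negligible term to (12) and does not compound across updates. We omit these terms below.

### 4.2 Proposed Method

Put $\nu=n$ and
$$\eta=\min\left\{\sqrt{\frac{\nu}{LdT}},\ \frac{c_0}{11p^2k^{3/2}d}\right\}.$$
Let $x_1$ minimize $F$ on $P$. Divide the rounds into blocks of length $d$, with a possibly shorter last block. Block $s$ proceeds as follows.

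1. **Reconstruction.** Compute $w=w(x_s)$ and its alias table.
2. **Play.** In each round, draw $(a_t,\sigma_t)$ at $x_s$ by the method of Section 3.2. Play $a_t$ and observe $r_t$.
3. **Estimation.** Form $g_s=\sum_tr_t\sigma_t$ and $\xi_s=x_sg_s/w$. Halt if $\|\xi_s\|_\infty+\|\xi_s\|_w>11k^{3/2}d$.
4. **Update.** Obtain $x_{s+1}$ from Lemma 4.1 with $g=\eta g_s$. Halt if some entry of $x_{s+1}$ is below $Q^{-5}$.

After halting, the player uses the default arm. Within a block, only $\sum_tr_t$ and $\sum_tr_tN_t$ are maintained, so a round touches $\tilde O(n)$ entries.

### 4.3 Analysis

**Assumption.** We take $T\ge nd$. For smaller horizons, $\sqrt{ndT}>T$, and a fixed arm already attains this regret.

**Theorem 4.2.** *The proposed method satisfies*
$$\bar R_T=O\big(\sqrt{ndTL^3}+ndL^{9/2}\big)=\tilde O(\sqrt{ndT}).$$
*Its expected total time, including initialization, is $\tilde O(n^3T)$. For a network polytope, it is $\tilde O(nT)$.*

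*Proof.* **Size of a block estimate.** Round $t$ contributes $\zeta_t=2r_t(N_t-kw)/w$ to $\xi_s$. Let $\mathbb E_t$ denote expectation given the past and $\ell_t$. Since $|r_t|\le1$,
$$\|\mathbb E_t\zeta_t\|_\infty\le4k,\qquad \|\mathbb E_t\zeta_t\|_w^2\le4k,\qquad \mathbb E_t\|\zeta_t\|_w^2\le4kd. \tag{14}$$
The middle bound is Bessel's inequality for the orthonormal variables $(N_{t,e}-kw_e)/\sqrt{kw_e}$.

Split $\xi_s$ into the sum of the conditional means and a martingale. For a block of length $B\le d$, (14) gives
$$\mathbb E\|\xi_s\|_w^2\le8kB^2+8kdB\le16kdB. \tag{15}$$

**Halting in step 3.** Fix $e$, and put $X=(N_{t,e}-kw_e)/\sqrt{dkw_e}$. Since $dkw_e\ge1$, the Poisson moment generating function gives $\mathbb E_te^{\pm X}\le e^{1/d}\le1+2/d$. Therefore
$$\ln\mathbb E_te^{\pm(r_tX-\mathbb E_t[r_tX])}\le\mathbb E_t\big[e^{\pm r_tX}-1\mp r_tX\big]\le\mathbb E_t\big[e^X+e^{-X}-2\big]\le\frac4d.$$
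By Markov's inequality, coordinate $e$ of the martingale part has absolute value at most $2k^{3/2}\sqrt{d/w_e}$, except with probability $2e^{4-k}$.

If this holds for every $e$, the maximum norm and the weighted norm of the martingale part sum to at most $5k^{3/2}d$. By (14), the conditional means add at most $6kd$. Thus step 3 halts with negligible probability.

**Regret before halting.** The function $F$ decreases in every coordinate, and $F(\lambda x)=F(x)-(\alpha n+\frac12)\ln\lambda$. Any $y\in P$ with $y\ge x^\circ/T$ satisfies $y\ge x_1/(TU^2)$. Hence
$$D_F(y,x_1)=F(y)-F(x_1)=O(\nu L). \tag{16}$$

Let $T'$ be the number of rounds played before halting, with $T'=T$ if there is no halt. Let $x_{\rm end}$ be the last iterate. Sum (12) over the updates. A block rejected in step 3 has no update, but including its linear term changes the expectation negligibly, by Cauchy–Schwarz.

Whether a round is played before halting is determined by the past. Corollary 3.3, (15), and (16) therefore give
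$$\mathbb ED_F(y,x_{\rm end})+\eta\,\mathbb E\sum_{t\le T'}\langle\ell_t,a_t-y\rangle\le O(\nu L)+144pk\eta^2dT=O(\nu L). \tag{17}$$

**Halting in step 4.** Taking $y=x^\circ$ in (17) gives $\mathbb ED_F(x^\circ,x_{\rm end})=O(Q^2)$. Suppose that $x_{{\rm end},e}<Q^{-5}$, and put $\lambda=x^\circ_e/x_{{\rm end},e}\ge Q^5/U$. The logarithmic term of $F$ alone gives
$$D_F(x^\circ,x_{\rm end})\ge\beta(\lambda-1-\ln\lambda)\ge Q^4/4.$$
This event therefore has probability $O(Q^{-2})$, and halting adds $O(1)$ to the regret.

Now take $y=(1-1/T)a+x^\circ/T$ in (17), for any arm $a$. We obtain $\bar R_T=O(\nu L/\eta)$, which is the claimed bound.

**Initialization.** For $\theta\in[0,1]$, let $x(\theta)$ minimize $F(x)-\theta\langle\nabla F(x^\circ),x\rangle$ on $P$. Then $x(1)=x^\circ$ and $x(0)=x_1$. At $x=x(\theta)$, stationarity and (10) give
$$\beta\frac{x^\circ_e}{x_e}-(n+1)\le\langle\nabla F(x),x-x^\circ\rangle=\theta\langle\nabla F(x^\circ),x-x^\circ\rangle\le n+1.$$
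Thus all entries along this path are at least $Q^{-4}$.

Put $\epsilon=c_0/(3p^2\sqrt n)$. By (10), the vector $g=\epsilon\nabla F(x)$ meets the condition of Lemma 4.1. Its update takes $x(\theta)$ to $x((1-\epsilon)\theta)$. After $O(L/\epsilon)=\tilde O(\sqrt n)$ updates, $\theta$ is negligible, which suffices for (16).

**Time.** There are $T$ draws and $\lceil T/d\rceil+\tilde O(\sqrt n)=\tilde O(T/d)$ updates. The time bounds follow from Theorem 3.2 and Lemma 4.1. ∎

## 5 Extension to Rankings

A ranking assigns distinct items from $\{1,\dots,K\}$ to positions $1,\dots,m$. For $m=K$, this is a perfect matching problem with $n=2m-1$, and Sections 3 and 4 apply directly.

For $m<K$, introduce a slack variable $x_{0j}$ for each item:
$$\sum_{j=1}^Kx_{ij}=1\quad(1\le i\le m),\qquad \sum_{i=0}^mx_{ij}=1\quad(1\le j\le K).$$
After negating the item rows, this is a network polytope with $d=(m+1)K$ and $n=m+K$. Slack variables have zero loss and are not output. We take $U=K$ and let $x^\circ$ be the mean of a uniformly random ranking. Our goal is to replace $n$ by $m$ in the bounds.

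### 5.1 Sampling Without the Light Items

Call item $j$ *light* if $x_{0j}\ge1/2$, and *heavy* otherwise. Since $\sum_j(1-x_{0j})=m$, at most $2m$ items are heavy.

Delete the rows and slack columns of the light items, and call the remaining system $(A',b')$. Perform the sampling and repair steps on this system, using the original weights. Then fill in the deleted slack variables implicitly and round in $P$. Set $\sigma_e=0$ on the deleted columns.

**Proposition 5.1.** *Under the assumptions of Theorem 3.2, this draw satisfies (5) and takes $\tilde O(m)$ expected time.*

*Proof.* Apply (2) with $\phi$ equal to the indicator of a position, and then of an item. For $x/2\le c\le2x$, this gives
$$\tau_{ij}\ge x_{ij}/4\quad(i\ge1),\qquad \tau_{0j}\ge1-4(1-x_{0j}).$$
Since all the Lewis weights sum to $m+K$, we obtain
$$\sum_{i\ge1}\sum_j\tau_{ij}\le5m. \tag{18}$$
The retained columns therefore have total weight $O(m)$.

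Next,
$$|u_e|^2=\frac{x_e^2}{w_e^2}\max_{\phi\ne0}\frac{\langle A_e,\phi\rangle^2}{\phi^\top S_w\phi}.$$
The corresponding quantity for $A'$ is obtained by requiring $\phi$ to vanish on the deleted rows. It can only be smaller, so (3) and (7) hold for $A'$.

For a light item $j$, the sum $\sum_{i\ge1}(h_{ij}+h'_{ij})$ has mean at most $1$ and Poisson coefficients at most $4/k$. By Bernstein's inequality, it is at most $3/2$ for all light items, except with negligible probability. By (7), all the deleted slack variables are then nonnegative.

The moment calculation in Theorem 3.2 now proves (5) on the retained coordinates, since a vector in $\ker A$ restricts to a vector in $\ker A'$. The equality constraints determine the other coordinates, so (5) holds on them as well.

The matrix $A'$ describes a network with at most $3m+1$ vertices, obtained by merging the light items into the grounded vertex. Repair thus takes $\tilde O(m)$ time. A light item with no sampled edge is a leaf of the support and plays no part in rounding. Rounding therefore also involves only $\tilde O(m)$ edges. ∎

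### 5.2 Bandit Feedback

**Theorem 5.2.** *For rankings with total loss in $[0,1]$, regret $\tilde O(m\sqrt{KT})$ is attainable in expected total time $\tilde O(mT)$.*

*Proof.* If $T<m^2K$, a fixed ranking suffices. If $m=K$, use Theorem 4.2. Otherwise, run the method of Section 4.2 with $\nu=m$ and the sampler of Proposition 5.1. Setting some scores to zero preserves (14), (15), and the bound on the probability of halting in step 3. By symmetry and strict convexity, $x_1=x^\circ$, so no initialization is needed.

We verify (16) for the two comparators used in the proof. It is trivial for $y=x^\circ$. For a ranking $a$, let $y(\theta)=(1-\theta)x^\circ+\theta a$ with $\theta\le1-1/T$. Only $m$ slack entries of $a$ are zero, so (10) and (18) give
$$\frac{\mathrm d}{\mathrm d\theta}F(y(\theta))\le\frac1{1-\theta}\sum_{e:\,a_e=0}w_e(y(\theta))\le\frac{6m+1}{1-\theta}.$$
Integration yields (16) with $\nu=m$. Hence the regret is $\tilde O(\sqrt{mdT})=\tilde O(m\sqrt{KT})$.

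Every matrix $\sum_e\omega_eA_eA_e^\top$ has a diagonal block indexed by the items. Eliminating this block leaves an $m\times m$ matrix. A linear solve and all the quadratic forms in (1) therefore take $O(m^2K)=O(md)$ time. An update costs $\tilde O(md)$ and occurs once every $d$ rounds. ∎

### 5.3 Semi-Bandit Feedback

Now suppose that each pair $(i,j)$ has a loss $\ell_{t,ij}\in[0,1]$, and that the player observes the $m$ losses of its ranking. Ordinary importance weighting is then available. As in bandits with delayed feedback (Cesa-Bianchi et al., 2016), postponing updates by $K$ rounds costs only a constant factor in the regret.

Put $\eta=\sqrt{\ln(eK)/(KT)}$, $\epsilon=Q^{-3}$, and $x_1=x^\circ$. Each block of $K$ rounds proceeds as follows.

1. Prepare the sampler at $x_s$, and play an independent draw in every round.
2. Put $g_s=\sum_ta_t\ell_t/x_s$ and $\tilde x=x_s\max\{e^{-\eta g_s},1/2\}$.
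3. Let $x^+$ minimize $\mathrm{KL}(\cdot,\tilde x)$ on $P$, where $\mathrm{KL}(y,x)=\sum_e(y_e\ln(y_e/x_e)-y_e+x_e)$. Compute $x_{s+1}\in P$ such that
$$x_{s+1}\ge(1-\epsilon)x^++\epsilon x^\circ/2.$$

**Theorem 5.3.** *For $T\ge K$, this method takes expected total time $\tilde O(mT)$ and satisfies*
$$\bar R_T\le2m\sqrt{KT\ln(eK)}+O(1).$$

*Proof.* **Time.** All iterates are at least $\epsilon/(2K)\ge Q^{-6}$, so the sampler applies.

The point $x^+$ is the scaling of the positive matrix $\tilde x$ to the prescribed row and column sums. The slack row, if present, has sum $K-m$. For a positive matrix with polynomially bounded entry ratios and target sums, the algorithm of Cohen, Mądry, Tsipras, and Vladu (2017) finds a scaling $\hat x$ with negligible error in these sums in $\tilde O(d)$ time.

This also gives negligible entrywise error. Scaling preserves the ratios $x_{ij}x_{i'j'}/(x_{ij'}x_{i'j})$. Choosing $j'$ and $i'$ to index the largest entries in row $i$ and column $j$ shows that all entries of $x^+$ and $\hat x$ lie in $[Q^{-O(1)},2]$. Thus $\ln(x^+/\hat x)$ is a sum of row and column terms of size $O(L)$. It follows that
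$$\tfrac12|x^+-\hat x|^2\le\langle x^+-\hat x,\ \ln(x^+/\hat x)\rangle$$
is negligible.

Correct the row and column sums of $\hat x$ along a spanning tree, and put $x_{s+1}=(1-\epsilon)\hat x+\epsilon x^\circ$. This implements step 3. A block therefore costs $\tilde O(mK)$ time in total.

**Regret.** For $z\ge0$, we have $e^{-z}\le\max\{e^{-z},1/2\}\le1-z+z^2/2$. The entries of every point of $P$ sum to $K$. Together with the Pythagorean inequality for $\mathrm{KL}$, these facts give
$$\mathrm{KL}(a,x_{s+1})-\mathrm{KL}(a,x_s)\le\eta\langle g_s,a-x_s\rangle+\frac{\eta^2}2\sum_ex_{s,e}g_{s,e}^2+2K\epsilon. \tag{19}$$

Consider a block of length $B\le K$, and condition on its start. The count $\sum_ta_{t,e}$ is binomial, with success probability negligibly different from $x_{s,e}$. Up to negligible error,
$$\mathbb E\sum_ex_{s,e}g_{s,e}^2\le\sum_{i\ge1}\sum_j\big(B+B^2x_{s,ij}\big)\le2mKB.$$
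Likewise, $\mathbb E\langle g_s,x_s-a\rangle=\mathbb E\sum_t\langle\ell_t,a_t-a\rangle$ up to negligible error.

The initial divergence is
$$\mathrm{KL}(a,x^\circ)=m\ln K+(K-m)\ln\frac K{K-m}\le m\ln(eK),$$
where the second term is zero if $m=K$. Summing (19) gives
$$\bar R_T\le\frac{m\ln(eK)}\eta+\eta mKT+O(1),$$
and substituting $\eta$ completes the proof. ∎

## 6 Conclusion

The speed of EXP3 extends well beyond the simplex. Near-minimax regret on a polytope in standard form can be attained in time per round that is polynomial in the number of constraints and polylogarithmic in the number of variables. For bipartite perfect matchings and rankings, this time matches the size of the output up to logarithmic factors.

Our guarantees concern pseudo-regret and amortized time, and we have not optimized constants or logarithmic factors. For flows that use only a small part of a large network, $\tilde O(n)$ can still exceed the size of the output.
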